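# Sphere Packing and the Exact Cost of Difference-of-Convex Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential cost of sampling from $\pi\propto\exp(-\frac{\mu}{2}\|x\|^2+r_2(x))$ on $\mathbb R^d$, where $r_2$ is an unknown convex $G_2$-Lipschitz function. These targets satisfy the assumptions of the difference-of-convex Langevin algorithm (DC-LA) of Luu and Wang. For fixed $s=G_2^2/(\mu d)$, the optimal number of value, subgradient and proximal queries is $\exp(\mathsf E(s)d+o(d))$, where $\mathsf E(s)$ is the fixed point of Shannon's sphere-packing exponent at signal-to-noise ratio $s$. Below this exponent, every algorithm has worst-case total variation error tending to one. Above it, exponentially small error is attainable. Without convexity of $r_2$, the exponent is strictly larger for every $s$. The upper bound rests on a new inequality showing that Gaussian translates are extremal among log-convex perturbations of the Gaussian measure.

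## 1. Introduction

Bayesian inference with a nonconvex prior often requires samples from a Gibbs distribution $\pi\propto e^{-V}$ with
$$V=f+r_1-r_2,\tag{1}$$
where $f$ is smooth and $r_1,r_2$ are convex. For such difference-of-convex (DC) regularizers, Luu and Wang (2026) proposed DC-LA,
$$X_{k+1}=\operatorname{Prox}_{\gamma r_1^\lambda}\Big(X_k-\gamma\nabla f(X_k)+\gamma\nabla r_2^\lambda(X_k)+\sqrt{2\gamma}\,\xi_{k+1}\Big),$$
where $r_i^\lambda$ is a Moreau envelope and the $\xi_k$ are independent standard Gaussian vectors. They proved convergence in every Wasserstein distance $W_q$, up to discretization and smoothing errors, when $V$ is distant dissipative and the components are, for example, Lipschitz.

The constants in that guarantee are exponential. Take the simplest admissible case: $f=\frac\mu2\|x\|^2$, $r_1=0$, and $r_2$ convex and $G_2$-Lipschitz. For small $\lambda$, their estimate of the relaxation time is $\exp(\tilde O(G_2^2/(\mu^2\lambda)))$. A regularizer that acts on every coordinate, such as Capped-$\ell_1$, has $G_2$ of order $\sqrt d$, so the estimate is exponential in the dimension. We ask how far a better analysis, or a different algorithm, can reduce this cost.

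We find the exact exponent. Put $s=G_2^2/(\mu d)$ and define
$$\mathsf E(s)=\frac12\log\frac{s}{1-1/v+\log v},\qquad\text{where }v>1\text{ solves }v+\log v=1+s.\tag{2}$$
Our main results, for fixed $s>0$ and $d\to\infty$, are the following.

- **(a)** If $R<\mathsf E(s)$, every algorithm making $e^{Rd}$ queries to $r_2$ has worst-case total variation (TV) error $1-o(1)$ and worst-case $W_1$ error at least $G_2/(3\mu)$.
- **(b)** If $R>\mathsf E(s)$, then $e^{Rd}$ evaluations of $r_2$ give exponentially small error in TV and in every $W_q$.
- **(c)** If $r_2$ is only assumed to be Lipschitz, the exponent is strictly larger. For large $s$ it is at least $2\mathsf E(s)-O(1)$.

| $s$ | $\to0$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| Upper bound from Vence-Nogueira (2026) | $s/8$ | $0.125$ | $1.25$ | $12.5$ | $s/8$ |
| Exact exponent $\mathsf E(s)$ | $\sim s/8$ | $0.111$ | $0.591$ | $1.445$ | $\frac12\log\frac{s}{\log s}+o(1)$ |

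*Table 1. Logarithm of the number of queries, per dimension.*

**Contributions.** The lower bound (Theorem 3.3) comes from an explicit example, the maximum of a shifted Euclidean norm and one hidden linear function. Most of the work goes into showing that no convex function is harder (Theorem 4.5). For this we prove a sharp Gaussian inequality (Theorem 4.2) and a localization lemma for convex functions (Lemma A.3). The same tools give the exact exponent under coordinatewise Lipschitz bounds (Theorem 4.8). Our upper bounds count queries, not arithmetic operations.

### Related work

**Lower bounds beyond log-concavity.** Ge et al. (2018) and He and Zhang (2025) proved exponential lower bounds by hiding a mode. The latter determine the exponent for smooth potentials with bounded second moment up to a constant factor. Zhou and Suzuki (2026) hide mass in a random spherical cap, as we do, to obtain lower bounds under a log-Sobolev inequality.

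The closest result is due to Vence-Nogueira (2026). For $L$-Lipschitz perturbations of a Gaussian potential, the optimal *dimension-free* number of value queries is $\Theta(Le^{L^2/8})$. Formula (2) matches this exponent as $s\to0$. Our results concern the regime where $d$ is comparable to $L^2$, in which convexity changes the answer.

**Samplers for composite potentials.** For log-concave targets, Xin and Zhang (2026) obtain nearly linear dependence on the accuracy for Moreau-smoothed Langevin sampling. Moitra et al. (2026) reduce low-rank convex tilts to linear ones. Our sampler combines the proximal sampler (Lee et al., 2021; Chen et al., 2022), a rejection step based on concentration in the spirit of Gopi et al. (2022), and an artificial atom (Brockwell and Kadane, 2005). Lemma A.3 is inspired by the localization method of Lovász and Simonovits (1993).

**Error exponents and Gaussian inequalities.** The cones of Section 3 are those of Shannon (1959). Averaging over Rényi orders and choosing the order block by block are ideas from Augustin's method for channels with feedback; see Nakiboğlu (2019).

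Theorem 4.2 follows from Herbst's argument when the reference measure is the standard Gaussian. Related comparisons against Lebesgue measure follow from transport majorization (De Philippis and Shenfeld, 2024). Fernández-Unzueta et al. (2025) study Rényi comparisons for log-*concave* perturbations. Our Lemma A.2 adapts the interpolation argument behind the convex correlation inequality of Hu (1997).

## 2. Preliminary

### 2.1 Convex functions with prescribed slopes

For a nonempty compact convex set $K\subset\mathbb R^d$, let $\mathcal C(K)$ be the set of convex functions $r:\mathbb R^d\to\mathbb R$ whose subgradients all lie in $K$. For convex $r$, this is equivalent to
$$r(x)-r(y)\le\max_{\theta\in K}\langle\theta,x-y\rangle\quad\text{for all }x,y.\tag{3}$$
The class is closed under maxima, convex combinations and finite pointwise limits. If $B_d(G)$ is the centered ball of radius $G$, then $\mathcal C(B_d(G))$ consists of the convex $G$-Lipschitz functions.

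Let $\nu$ be the standard Gaussian measure in the relevant dimension. We write
$$Z_r=\int e^r\,d\nu,\qquad p_r=e^r/Z_r,\qquad\pi_r=p_r\nu.$$
For a vector $\theta$, the function $p_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ is the density of $N(\theta,I)$ with respect to $\nu$.

### 2.2 Oracle model

A query to $r$ is a pair $(x,t)$ with $t\ge0$. The reply consists of $y=\operatorname{Prox}_{tr}(x)$, $r(y)$ and $\partial r(y)$, where $y=x$ if $t=0$. For nonconvex $r$, the oracle returns a global proximal minimizer and the Clarke subdifferential.

An *$n$-query sampler* is a randomized adaptive algorithm that makes at most $n$ queries to $r_2$ and outputs a point. It knows $f$, $r_1$ and the class containing $r_2$. One iteration of DC-LA costs one query.

### 2.3 Strongly log-concave measures

A probability measure $\varrho=e^{-U}dx$ is $a$-strongly log-concave if $U-\frac a2\|\cdot\|^2$ is convex, with the value $+\infty$ allowed. Linear tilts and conditioning on convex sets preserve this property. We use the Poincaré and Herbst inequalities (Bakry et al., 2014, Chapters 4–5): for $G$-Lipschitz $\psi$ and $t\in\mathbb R$,
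$$\operatorname{Var}_\varrho\psi\le\frac1a\int\|\nabla\psi\|^2d\varrho,\qquad\int e^{t(\psi-\mathbb E_\varrho\psi)}d\varrho\le e^{t^2G^2/(2a)}.\tag{4}$$

### 2.4 Overlap

We define
$$\omega(K)=\sup_g\ \inf_{r\in\mathcal C(K)}\int\min\{g,p_r\}\,d\nu,$$
where $g$ ranges over probability densities with respect to $\nu$. Taking $g=1$ shows that $\omega(K)>0$.

## 3. Hard instances with DC regularizers

After rescaling space, we may take $\mu=1$.

**Assumption 1.** In (1), $f=\frac12\|x\|^2$, $r_1=0$, and $r_2\in\mathcal C(B_d(G))$ with $G=\sqrt{sd}$ for a fixed $s>0$.

The target is then $\pi_{r_2}$. Its potential is distant dissipative with modulus $1/2$ and radius $4G$, so Assumptions 1–4 of Luu and Wang (2026) hold.

The first lemma, proved in Appendix B.1, says that a maximum hides its inactive branch even from proximal queries.

**Lemma 3.1.** *Let $H$ be convex and Lipschitz, and let $\ell_u$ be a Lipschitz function depending on a random parameter $u$. Set $r_u=\max\{H,\ell_u\}$ and $A_u=\{\ell_u\ge H\}$. Suppose that $\mathbb P(x\in A_u)\le b$ for every $x$, and that $Z_H\le\zeta Z_{\ell_u}$ for every $u$.*

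*Then $\pi_{r_u}\ge(1-\zeta)\pi_{\ell_u}$. Any $n$-query sampler gives the same output on $r_u$ as on $H$ with probability at least $1-nb$. Its TV error on $r_u$, averaged over $u$, is at least $1-\zeta-(n+1)b$.*

**Hidden cones.** Let $u$ be uniform on the unit sphere. For angles $\vartheta>0$ and $\alpha\ge0$ with $\vartheta+\alpha<\pi/2$, take
$$H(x)=1+G\cos(\vartheta+\alpha)\|x\|,\qquad\ell_u(x)=G\big(\cos\alpha\,\langle u,x\rangle-\sin\alpha\,\|x-\langle u,x\rangle u\|\big).\tag{5}$$
The function $r_u$ is always $G$-Lipschitz. For $\alpha=0$ it is convex:
$$r_u(x)=\max\{1+G\cos\vartheta\,\|x\|,\ G\langle u,x\rangle\}.$$

The masses of the two branches are governed by
$$\Psi(t)=\max_{\rho>0}\Big\{t\rho-\tfrac12(\rho^2-1)+\log\rho\Big\}.$$
The maximizer solves $\rho-1/\rho=t$. At that point, $\Psi'(t)=\rho$ and $\Psi(t)=\frac12(\rho^2-1)+\log\rho$. The next lemma is proved in Appendix B.2.

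**Lemma 3.2.** *The construction (5) satisfies the hypotheses of Lemma 3.1 with $b=(\sin\vartheta)^{d-1}$. One can take $\zeta\to0$ as $d\to\infty$ provided that*
$$\Psi\big(\sqrt s\cos(\vartheta+\alpha)\big)<\frac s2\cos^2\alpha+\Psi\big(-\sqrt s\sin\alpha\big).\tag{6}$$

With $v$ as in (2), define $\vartheta_s\in(0,\pi/2)$ by $\cos\vartheta_s=(v-1)/\sqrt{sv}$. Substitution gives
$$\Psi(\sqrt s\cos\vartheta_s)=\frac s2,\qquad\Psi'(\sqrt s\cos\vartheta_s)=\sqrt v,\qquad-\log\sin\vartheta_s=\mathsf E(s).\tag{7}$$
Thus $\vartheta_s$ is the critical angle in (6) when $\alpha=0$. This leads to the two lower bounds, both proved in Appendix B.3.

**Theorem 3.3.** *Let $0\le R<\mathsf E(s)$. Under Assumption 1, every $e^{Rd}$-query sampler has worst-case TV error $1-o(1)$ as $d\to\infty$. For large $d$, its worst-case $W_q$ error is at least $G/3$ for all $q\ge1$.*

**Theorem 3.4.** *For every $s>0$ there is $\mathsf E'(s)>\mathsf E(s)$ with the following property. If $r_2$ in Assumption 1 may be any $G$-Lipschitz function, then every $e^{Rd}$-query sampler with $0\le R<\mathsf E'(s)$ has worst-case TV error $1-o(1)$. For large $s$, one can take $\mathsf E'(s)=\log\frac{s}{3\log s}$.*

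*Remark 3.5.* At rate $R=-\log\sin\vartheta$ below capacity, the sphere-packing exponent of Shannon (1959) can be written as $E_{\rm sp}(R)=R+s/2-\Psi(\sqrt s\cos\vartheta)$. By (7), $\mathsf E(s)$ is the solution of $E_{\rm sp}(R)=R$.

## 4. Analysis of an optimal sampler

We treat the Euclidean Lipschitz bound in Section 4.1 and coordinatewise bounds in Section 4.2.

### 4.1 Lipschitz $r_2$

Write $r=r_2$. Fix a positive density $g$, a step size $h>0$, and a guess $z$ for $Z_r$. We run a Markov chain on $\mathbb R^d\cup\{*\}$, where $*$ is an additional state. The chain stays put with probability $1/2$. It makes each of the following moves with probability $1/4$.

- **Local move.** From $x\in\mathbb R^d$, draw $y\sim N(x,hI)$, and then draw the new state from $\pi^y\propto e^{-\|\cdot-y\|^2/(2h)}\pi_r$. The state $*$ is left unchanged.
- **Jump.** From $*$, draw $x\sim g\nu$ and move there with probability $\min\{1,e^{r(x)}/(zg(x))\}$. From $x$, move to $*$ with probability $\min\{1,zg(x)e^{-r(x)}\}$.

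Appendix B.4 shows how to choose $z$ and how to implement the local move. The resulting cost is controlled by the overlap.

**Lemma 4.1.** *Let $K\subset B_d(G)$ with $G\ge1$, and let $0<\varepsilon\le1/2$. There is a sampler with TV error at most $\varepsilon$ for all targets $\pi_r$, $r\in\mathcal C(K)$, that uses at most*
$$C\,\frac{G^2}{\omega(K)}\log^6\frac{G}{\varepsilon\,\omega(K)}$$
*evaluations of $r$, where $C$ is universal. This remains true if $\nu$ is replaced by any known 1-strongly log-concave measure.*

It remains to bound $\omega$ from below. The main step reduces all convex functions to linear ones. Its proof is in Appendix B.5.

**Theorem 4.2.** *Let $0<\beta<1$, and suppose that*
$$\log g=g_0+\tfrac a2\|\cdot\|^2,\quad\text{with }g_0\text{ convex and Lipschitz and }0\le a<1.\tag{8}$$
*Then, for every nonempty compact convex $K$,*
$$\min_{r\in\mathcal C(K)}\int p_r^\beta g^{1-\beta}d\nu=\min_{\theta\in K}\int p_\theta^\beta g^{1-\beta}d\nu.$$

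In other words, the Rényi divergence of order $\beta$ from $\pi_r$ to $g\nu$ is largest when $\pi_r$ is a Gaussian translate.

Rényi bounds alone do not determine the overlap sharply. They do give a matching exponential lower bound on product sets, as we show in Appendix B.6.

**Lemma 4.3.** *Let $g$ be a probability density satisfying (8). Suppose that $\int p_\theta^\beta g^{1-\beta}d\nu\ge e^{-E}$ for all $\theta\in K$ and all $\beta\in(0,1)$. Then*
$$\omega(K^m)\ge e^{-mE-C\sqrt m}\quad\text{for all }m\ge1,$$
*where $C$ does not depend on $m$.*

A ball can be covered by few rotated products of low-dimensional balls. This gives the following estimate, proved in Appendix B.7.

**Lemma 4.4.** *For every $s>0$, $\ \omega(B_d(\sqrt{sd}))\ge e^{-\mathsf E(s)d-o(d)}$.*

Combining Lemmas 4.1 and 4.4, we match Theorem 3.3 (Appendix B.8).

**Theorem 4.5.** *Let $R>\mathsf E(s)$ and $q\ge1$. Under Assumption 1, for all large $d$, there is a sampler that uses at most $e^{Rd}$ evaluations of $r_2$ and has TV error at most $e^{-d}$ and $W_q$ error at most $e^{-d/q}$.*

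*Remark 4.6 (DC-LA from an arbitrary start is not optimal).* Let $r_2(x)=G|x_1|$, $X_0=(G,0,\dots,0)$, $\lambda\le1/2$ and $\gamma\le1$. Until it falls below $G/2$, the first coordinate of DC-LA follows a Gaussian autoregression with mean $G$ and variance at most $2$. It therefore falls below $G/2$ within $k$ steps with probability at most $ke^{-G^2/16}$. The target is symmetric, so TV error $1/4$ requires $k\ge\frac14e^{sd/16}$. In contrast, $\mathsf E(s)$ grows only logarithmically in $s$.

*Remark 4.7 (general $f$ and $r_1$).* Suppose only that $f+r_1$ is 1-strongly convex, and replace $\nu$ by the measure proportional to $e^{-f-r_1}$. Cover $B_d(G)$ by at most $(1+2\sqrt s)^d$ balls of radius $\sqrt d$. Let $r$ have slopes in the ball with center $\theta$, and let $g\propto e^{\langle\theta,\cdot\rangle}$. Jensen's inequality and (4) give $\int\sqrt{gp_r}\,d\nu\ge e^{-d/4}$. By Cauchy–Schwarz, $\int\min\{g,p_r\}d\nu\ge\frac12e^{-d/2}$.

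Lemmas A.1(ii) and 4.1 now give the exponent $\frac12+\log(1+2\sqrt s)$. Its ratio to $\mathsf E(s)$ tends to one as $s\to\infty$. In that limit, Theorem 3.3 is also sharp for this larger class.

### 4.2 Coordinatewise Lipschitz $r_2$

The second components of Capped-$\ell_1$, PiL and $\ell_1-\ell_{\sigma_q}$ have subgradients in a cube. More generally, we consider the slope set $K^m$ for a fixed compact convex $K$. Define
$$\mathcal G_\beta(P)=\int\Big(\int_Kp_\theta^\beta\,P(d\theta)\Big)^{1/\beta}d\nu,\qquad\mathsf F(K)=\sup_{0<\beta<1}\ \sup_P\ \{-\beta\log\mathcal G_\beta(P)\},$$
where $P$ ranges over probability measures on $K$.

In the notation of Gallager (1965), $\mathsf F(K)=\sup_{\rho>0}E_0(\rho)/(1+\rho)$. This is again the sphere-packing fixed point, now for the Gaussian channel with inputs in $K$. The proof of the next theorem is in Appendix B.9.

**Theorem 4.8.** *Let $f=\frac12\|x\|^2$, $r_1=0$ and $r_2\in\mathcal C(K^m)$, and let $m\to\infty$. If $0\le R<\mathsf F(K)$, every $e^{Rm}$-query sampler has worst-case TV error $1-o(1)$. If $R>\mathsf F(K)$, then $e^{Rm}$ evaluations suffice for TV error $e^{-m}$.*

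## 5. Conclusion

The exponential cost in the analysis of DC-LA cannot be removed by any algorithm with the same oracles. For an isotropic Gaussian likelihood and a concave Lipschitz regularizer, the best possible exponent is exactly (2). Convexity of $r_2$ gives an exponential saving at every fixed ratio $G_2^2/(\mu d)$. We do not know whether $\mathsf E(s)$ remains the exact worst-case exponent, at fixed $s$, over all strongly convex $f+r_1$.

## A. Lemmas

**Lemma A.1.** *The following hold for nonempty compact convex sets.*

*(i) If $K\times\{\theta_0\}\subset K'$, then $\omega(K)\ge\omega(K')$.*

*(ii) If $K\subset K_1\cup\dots\cup K_N$, then $\omega(K)\ge\frac1N\min_i\omega(K_i)$. This also holds for any strongly log-concave base measure.*

*Proof.* (i) For $r\in\mathcal C(K)$, the density $p_r\otimes p_{\theta_0}$ comes from a member of $\mathcal C(K')$. Passing to marginals can only increase the overlap of two densities.

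(ii) We have $r(x)=\sup_{\theta\in K}\{\langle\theta,x\rangle-r^*(\theta)\}$. Let $r^{(i)}$ be the same supremum over $K\cap K_i$, and discard it if it is identically $-\infty$. Then $r^{(i)}\in\mathcal C(K_i)$ and $r=\max_ir^{(i)}$. Some $i$ has $Z_{r^{(i)}}\ge Z_r/N$, and hence $p_r\ge p_{r^{(i)}}/N$. Now take $g$ to be the average of nearly optimal densities for the sets $K_i$. ∎

**Lemma A.2.** *Let $F$ and $U_0$ be convex and Lipschitz, let $U=U_0+\frac\kappa2\|\cdot\|^2$ with $0<\kappa<1$, and let $\sigma\propto e^{F+U}\nu$. If*
$$\mathbb E_\sigma\langle\nabla F,\nabla U\rangle\le\langle\mathbb E_\sigma\nabla F,\mathbb E_\sigma\nabla U\rangle,\tag{9}$$
*then $F$ is affine.*

*Proof.* Put $x_\pm=(y\pm z)/\sqrt2$ and
$$a_y(z)=e^{F(x_+)+F(x_-)},\qquad b_y(z)=e^{U(x_+)+U(x_-)}.$$
The left side of (9) minus the right side equals $\frac12\mathbb E\langle\nabla F(X)-\nabla F(X'),\nabla U(X)-\nabla U(X')\rangle$ for independent $X,X'\sim\sigma$. By rotation invariance of $\nu\otimes\nu$, this is a positive multiple of $\int I_y\,\nu(dy)$, where
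$$I_y=\int\langle\nabla a_y,\nabla b_y\rangle\,d\nu.$$

Fix $y$. The function $a=a_y$ is even and convex. The function $\log b_y$ is even and $\kappa$-strongly convex, so it is minimized at $0$. Consequently $b=b_y-\frac c2\|\cdot\|^2$ is convex for $c=\kappa b_y(0)>0$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, which preserves convexity. For $t>0$,
$$\frac d{dt}\int\langle P_t\nabla a,P_t\nabla b\rangle\,d\nu=-2e^{2t}\int\operatorname{tr}\big(\nabla^2P_ta\,\nabla^2P_tb\big)\,d\nu\le0.$$
The integration by parts and the limits $t\to0$ and $t\to\infty$ are justified by growth bounds: $a$ and $\nabla a$ grow at most exponentially, while $b$ and $\nabla b$ are $O(e^{\kappa'\|z\|^2/2})$ for some $\kappa'<1$.

Since $a$ is even, $\int\nabla a\,d\nu=0$, so the differentiated integral tends to $0$ as $t\to\infty$. Therefore $\int\langle\nabla a,\nabla b\rangle d\nu\ge0$, and
$$I_y\ge c\int\langle\nabla a,z\rangle\,d\nu=\frac c2\int a\,\langle\nabla F(x_+)-\nabla F(x_-),x_+-x_-\rangle\,\nu(dz)\ge0.$$

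Thus (9) forces $\langle\nabla F(x)-\nabla F(x'),x-x'\rangle=0$ for almost every pair $(x,x')$. For each such pair, both tangent inequalities for $F$ are equalities. By Fubini's theorem and continuity, $F$ coincides with one of its tangent planes. ∎

**Lemma A.3 (localization).** *Let $\nu$ be any 1-strongly log-concave measure. Let $g$ be a density with $\int\min\{g,p_r\}d\nu\ge w>0$ for all $r\in\mathcal C(K)$. Let $\phi:\mathbb R^d\to[-1,1]$ and a bounded function $\Gamma\ge0$ satisfy*
$$\operatorname{Var}_\varrho\phi\le\int\Gamma\,d\varrho\quad\text{for every 1-strongly log-concave }\varrho.\tag{10}$$
*Then, for every $r\in\mathcal C(K)$ with $M=\int\phi^2d\pi_r>0$,*
$$wM\le64\Big[\int\Gamma\,d\pi_r+\log\frac{2e}M\int\phi^2\min\{g,p_r\}\,d\nu\Big].\tag{11}$$

*Proof.* The function $r$ is an increasing limit of maxima of finitely many tangent planes, and both sides of (11) pass to this limit. So we may assume that $p_r=\max_{i\le n}e^{\ell_i}$, where the $\ell_i$ are affine with distinct slopes in $K$.

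Put $A=32/w$. If $A\int\Gamma d\pi_r>M/2$, then (11) holds. We assume the opposite.

*Lowering the affine pieces.* For $t\in[0,1]^n$, define
$$\rho_t=\max_it_ie^{\ell_i}\le p_r,\qquad S(t)=\int\rho_t\,d\nu,\qquad N(t)=\int(\phi^2-A\Gamma)\rho_t\,d\nu.$$
Let $\tau=1/\log(2e/M)\in(0,1)$. The function $N/S^\tau$, set to zero at $t=0$, is continuous. It is at least $M/2$ at $t=(1,\dots,1)$.

Fix a maximizer and omit $t$ from the notation. Since $S\ge N\ge\frac M2S^\tau$, we have $S^\tau\ge(M/2)^{\tau/(1-\tau)}=1/e$. Hence
$$N\ge M/(2e).\tag{12}$$

*Optimality on each cell.* Let $C_i$ be the convex polyhedron on which the $i$-th piece of $\rho$ is strictly largest. These cells partition $\mathbb R^d$ up to a null set. For a cell of positive mass, let $\varrho_i$ be the normalized restriction of $\rho\nu$ to $C_i$. It is 1-strongly log-concave. Dominated convergence gives
$$t_i\partial_iS=\int_{C_i}\rho\,d\nu,\qquad t_i\partial_iN=\int_{C_i}(\phi^2-A\Gamma)\rho\,d\nu.$$
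Because $t_i$ can be decreased, optimality gives $\partial_i(\log N-\tau\log S)\ge0$. That is,
$$\int(\phi^2-A\Gamma)\,d\varrho_i\ge\tau N/S=:a^2.$$

Write $a_i^2=\int\phi^2d\varrho_i$. Then $a_i\ge a$, and (10) gives $\operatorname{Var}_{\varrho_i}\phi\le a_i^2/A$. In particular, $|\mathbb E_{\varrho_i}\phi|\ge\frac34a_i$. By Chebyshev's inequality,
$$\varrho_i(|\phi|<a/2)\le16/A=w/2.$$

*Using the overlap.* The density $\tilde p=\rho/S$ comes from a member of $\mathcal C(K)$. The measure $\tilde p\nu$ is a mixture of the $\varrho_i$, so it gives mass at most $w/2$ to $\{|\phi|<a/2\}$. Therefore
$$\int_{|\phi|\ge a/2}\min\{g,\tilde p\}\,d\nu\ge w/2.$$
Since $p_r\ge S\tilde p$ and $S\le1$, it follows from (12) that
$$\int\phi^2\min\{g,p_r\}\,d\nu\ge\frac{a^2}4\cdot\frac{Sw}2=\frac{\tau Nw}8\ge\frac{\tau Mw}{16e}.$$
As $16e<64$, this proves (11). ∎

## B. Proofs

### B.1 Proof of Lemma 3.1

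We have $Z_{\ell_u}\le Z_{r_u}\le(1+\zeta)Z_{\ell_u}$. This gives both $\pi_{r_u}\ge(1-\zeta)\pi_{\ell_u}$ and $\pi_{r_u}(A_u^c)\le\zeta$.

Run the sampler on $H$. Suppose a query $(x,t)$ returns a point $y\notin A_u$. Then $r_u=H$ near $y$, while $r_u\ge H$ everywhere. So $y$ is also the unique proximal minimizer for $r_u$, and the two replies coincide.

The run on $H$ is independent of $u$. Each of its $n$ returned points, and its output, lies in $A_u$ with probability at most $b$. With the same random seed, the two runs therefore agree with probability at least $1-nb$. Likewise, the output on $r_u$ lies in $A_u$ with probability at most $(n+1)b$. Testing on $A_u$ gives the TV bound. ∎

### B.2 Proof of Lemma 3.2

If $x$ makes an angle $\varphi\in[0,\pi]$ with $u$, then $\ell_u(x)=G\|x\|\cos(\varphi+\alpha)$. Hence $x\in A_u$ implies $x\ne0$ and $\varphi<\vartheta$. A spherical cap of angle $\vartheta<\pi/2$ has normalized measure at most $(\sin\vartheta)^{d-1}$, which gives $b$.

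Let $\xi$ be a standard Gaussian vector in dimension $d$ or $d-1$. Laplace's method in polar coordinates gives $\frac1d\log\mathbb Ee^{t\sqrt d\|\xi\|}\to\Psi(t)$ for every $t\in\mathbb R$. The components of a Gaussian vector along and orthogonal to $u$ are independent. So $\frac1d\log Z_H$ and $\frac1d\log Z_{\ell_u}$ converge to the left and right sides of (6), respectively. ∎

### B.3 Proofs of Theorems 3.3 and 3.4

*Theorem 3.3.* Take $\alpha=0$ and $\vartheta\in(\vartheta_s,\pi/2)$ with $R<-\log\sin\vartheta$. Since $\Psi$ is strictly increasing and $\Psi(0)=0$, (7) implies (6). Thus $\zeta\to0$ and $(n+1)b\to0$ for $n\le e^{Rd}$. Lemma 3.1 gives the TV bound.

For the Wasserstein bound, use the 1-Lipschitz function $\phi_u(x)=\min\{\langle u,x\rangle_+,G\}$. Since $\pi_{\ell_u}=N(Gu,I)$, we have
$$\int\phi_u\,d\pi_{r_u}\ge(1-\zeta)(G-1).$$
By the symmetry $u\mapsto-u$, the mean of $\phi_u$ at the output on $H$ is at most $G/2$. Its mean at the output on $r_u$ is therefore at most $G/2+Gnb$. So the average $W_1$ error is at least $(\frac12-o(1))G$, and $W_q\ge W_1$. ∎

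*Theorem 3.4.* At $(\vartheta,\alpha)=(\vartheta_s,0)$, the two sides of (6) are equal. By (7), their derivatives in $\alpha$ are $-\sqrt{sv}\sin\vartheta_s$ and $-\sqrt s$. Moreover,
$$v\sin^2\vartheta_s=\frac{v-1+v\log v}{v-1+\log v}>1.$$
So (6) holds at $\vartheta_s$ for some small $\alpha>0$. By continuity, it also holds for that $\alpha$ and some $\vartheta<\vartheta_s$. Lemmas 3.1 and 3.2 give the claim with $\mathsf E'(s)=-\log\sin\vartheta$.

As $t\to\infty$, we have $\Psi(t)=t^2/2+\log t+O(1)$ and $\Psi(-t)=-\log t+O(1)$. For $\alpha=\pi/4$ and $\vartheta=3(\log s)/s$, the two sides of (6) are
$$\tfrac s4-\log s+O(1)\qquad\text{and}\qquad\tfrac s4-\tfrac12\log s+O(1).$$
Thus (6) holds for large $s$, and $-\log\sin\vartheta\ge\log\frac s{3\log s}$. ∎

### B.4 Proof of Lemma 4.1

Put $w=\omega(K)/2$. Choose a density $g>0$ whose overlap with every $p_r$ is at least $w$; such a density is obtained by mixing a nearly optimal one with a small multiple of $1$. Fix $\delta\le w/e$, and set
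$$\Lambda=\log(1/\delta),\qquad h=\frac1{4G^2\Lambda},\qquad\kappa=1+\frac1h,\qquad L=\log\frac{2e}{\delta^2},\qquad Z=Z_r.$$

**Step 1: mixing when $z\ge Z$.** The kernel $T$ of the chain is lazy, and it is reversible with respect to $\Pi=(z\delta_*+Z\pi_r)/(z+Z)$. Let $\varphi$ take values in $[0,1]$, and put $\phi=\varphi-\varphi(*)$ on $\mathbb R^d$.

Let $X\sim\pi_r$, let $Y=X+\sqrt h\,\xi$ with $\xi$ standard Gaussian, and let $\psi(y)=\mathbb E[\phi(X)\mid Y=y]$. The Dirichlet form $\mathcal D(\varphi)=\langle\varphi,(I-T)\varphi\rangle_\Pi$ is
$$\mathcal D(\varphi)=\frac Z{4(z+Z)}\Big[\mathbb E(\phi(X)-\psi(Y))^2+\int\phi^2\min\Big\{\frac zZg,\,p_r\Big\}d\nu\Big].\tag{13}$$

Define
$$\Gamma(x)=\kappa\,\mathbb E\big(\phi(x)-\psi(x+\sqrt h\,\xi)\big)^2,\qquad\bar\psi(x)=\mathbb E\psi(x+\sqrt h\,\xi).$$
Gaussian integration by parts gives $h\|\nabla\bar\psi(x)\|^2\le\operatorname{Var}\psi(x+\sqrt h\,\xi)$. For 1-strongly log-concave $\varrho$, (4) and Cauchy–Schwarz then yield
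$$\operatorname{Var}_\varrho\phi\le\big(\|\phi-\bar\psi\|_{L^2(\varrho)}+\|\nabla\bar\psi\|_{L^2(\varrho)}\big)^2\le\kappa\int\big((\phi-\bar\psi)^2+h\|\nabla\bar\psi\|^2\big)d\varrho\le\int\Gamma\,d\varrho.$$
So Lemma A.3 applies.

With $M=\int\phi^2d\pi_r$, we have $\operatorname{Var}_\Pi\varphi\le\frac Z{z+Z}M\le M/2$. If $\operatorname{Var}_\Pi\varphi\ge\delta^2/2$, then $M\ge\delta^2$, and (11) and (13) give
$$\mathcal D(\varphi)\ge\frac w{256\kappa L}\operatorname{Var}_\Pi\varphi.$$
Laziness gives $\operatorname{Var}_\Pi(T\varphi)\le\operatorname{Var}_\Pi\varphi-\mathcal D(\varphi)$. Iterating, we obtain $\operatorname{Var}_\Pi(T^k\varphi)\le\delta^2/2$ for $k=\lceil256\kappa L^2/w\rceil$.

Since $\Pi(*)\ge1/2$, this implies $|T^k\varphi(*)-\mathbb E_\Pi\varphi|\le\delta$. Thus, after $k$ steps from $*$, the chain is within TV distance $\delta$ of $\Pi$.

**Step 2: choosing $z$.** Draw $n=\lceil2(1+\Lambda)/w\rceil$ independent points $x_i\sim g\nu$, and put $z_0=\sum_ie^{r(x_i)}/g(x_i)$.

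The variables $W_i=\min\{1,p_r(x_i)/g(x_i)\}$ have mean at least $w$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we get
$$\mathbb P(z_0<Z)\le\mathbb P\Big(\sum_iW_i<1\Big)\le e^{1-nw/2}\le\delta.$$
Markov's inequality gives $\mathbb P(z_0>nZ/\delta)\le\delta$.

For $j=0,1,\dots,\lceil\log_2(n/\delta)\rceil$ in turn, run $\lceil3\Lambda\rceil$ independent chains with $z=2^{-j}z_0$, each for $k$ steps from $*$. Output the first endpoint different from $*$, or $0$ if there is none. There are $O(\Lambda^2)$ chains in total.

Outside the two exceptional events, some level has $Z\le z<2Z$, and Step 1 applies at that level and at all earlier ones. Replace the endpoints at these levels by exact stationary samples, at a TV cost of $O(\Lambda^2\delta)$. One of them then differs from $*$ with probability at least $1-(2/3)^{3\Lambda}\ge1-\delta$. Given this event, the first such endpoint has law $\pi_r$.

**Step 3: implementing the local move.** The known measure $\nu^y\propto e^{-\|\cdot-y\|^2/(2h)}\nu$ is $1/h$-strongly log-concave, and $\pi^y\propto e^r\nu^y$. Let $D=\{|r-\mathbb E_{\nu^y}r|\le1\}$. By (4), Jensen's inequality and Cauchy–Schwarz,
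$$\nu^y(D^c)\le2\delta^2,\qquad\pi^y(D^c)\le e^{G^2h}\sqrt2\,\delta\le2\delta.$$

Draw $x_0,\dots,x_J$ independently from $\nu^y$, with $J=\lceil e^4\Lambda\rceil$. For $i\ge1$, accept $x_i$ with probability $\min\{1,e^{r(x_i)-r(x_0)-2}\}$. Return the first accepted point, or $x_0$ if there is none.

Conditioned on all draws lying in $D$, this is exact rejection sampling from $\pi^y(\cdot\mid D)$, with acceptance probability at least $e^{-4}$. The move therefore uses $O(\Lambda)$ evaluations and has TV error at most $2(J+1)\delta^2+3\delta=O(\delta)$.

**Step 4: total cost.** There are $O(\Lambda^2k)=O(G^2\Lambda^5/w)$ chain steps. The number of evaluations is $O(G^2\Lambda^6/w)$. The total error is $O(\delta G^2\Lambda^5/w)=O(\sqrt\delta\,G^2/w)$. Taking $\delta=(c_0\varepsilon w/G^2)^2$, with $c_0$ a small universal constant, completes the proof. ∎

### B.5 Proof of Theorem 4.2

It suffices to treat $a>0$. Indeed, the right side of the claimed identity is nondecreasing in $a$, and for each fixed $r$ the integral on the left converges as $a\downarrow0$.

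Put $U=(1-\beta)\log g$. We must minimize
$$\Phi(r)=\frac1\beta\log\int e^{\beta r+U}d\nu-\log\int e^r\,d\nu$$
over $\mathcal C(K)$. After normalizing $r(0)=0$, the Arzelà–Ascoli theorem and dominated convergence give a minimizer $r$. We show that it is affine.

Let $\sigma\propto e^{\beta r+U}\nu$, and write $D(\phi)=\mathbb E_\sigma\phi-\mathbb E_{\pi_r}\phi$. The first variation of $\Phi$ in a direction $\phi$ is $D(\phi)$. We use three families of perturbations, all of which stay in $\mathcal C(K)$.

*Translations.* The function $y\mapsto\Phi(r(\cdot+y))$ is minimized at $0$. Its gradient vanishes there, so
$$\mathbb E_\sigma\nabla r=\mathbb E_{\pi_r}\nabla r=:\bar\theta\in K.$$
To compute its Laplacian, put $W=e^{U-\|\cdot\|^2/2}$ and $Q(y)=\int e^{\beta r(x+y)}W(x)\,dx$. Then
$$\nabla Q(y)=\beta\int\nabla r(x)\,e^{\beta r(x)}W(x-y)\,dx.$$
The function $W$ is locally Lipschitz, and both $W$ and $\nabla W$ have Gaussian decay. Hence $Q$ is $C^2$, and
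$$\tfrac1\beta\Delta\log Q(0)=\mathbb E_\sigma\langle\nabla r,x-\nabla U\rangle-\beta\|\bar\theta\|^2.$$
The same formula with $\beta=1$ and $U=0$ handles the second term of $\Phi$. The Laplacian is nonnegative at a minimum, so
$$\mathbb E_\sigma\langle\nabla r,\nabla U\rangle\le D(\langle x,\nabla r\rangle)+(1-\beta)\|\bar\theta\|^2.\tag{14}$$

*Dilations.* The function $t\mapsto\Phi(r(t\,\cdot)/t)$, $t>0$, is minimized at $t=1$. Differentiating gives
$$D(\langle x,\nabla r\rangle)=D(r).\tag{15}$$

*Interpolation.* The right derivative of $t\mapsto\Phi((1-t)r+t\langle\bar\theta,\cdot\rangle)$ at $0$ is nonnegative. So $D(r)\le D(\langle\bar\theta,x\rangle)$. Integration by parts gives $\mathbb E_\sigma x=\beta\bar\theta+\mathbb E_\sigma\nabla U$ and $\mathbb E_{\pi_r}x=\bar\theta$. Hence
$$D(r)\le\langle\bar\theta,\mathbb E_\sigma\nabla U\rangle-(1-\beta)\|\bar\theta\|^2.\tag{16}$$

Combining (14)–(16), we obtain
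$$\mathbb E_\sigma\langle\nabla r,\nabla U\rangle\le\langle\mathbb E_\sigma\nabla r,\mathbb E_\sigma\nabla U\rangle.$$
Lemma A.2, with $F=\beta r$ and $\kappa=(1-\beta)a$, shows that $r$ is affine. ∎

### B.6 Proof of Lemma 4.3

*One block.* For $r\in\mathcal C(K)$, let $c(\beta)=-\log\int p_r^\beta g^{1-\beta}d\nu$. This function is continuous and concave on $[0,1]$, and it vanishes at both endpoints. By Theorem 4.2, it is at most $E$.

Let $\beta_r\in(0,1)$ be its maximizer. It is unique unless $p_r=g$, in which case we take $\beta_r=1/2$. Define
$$\sigma_r=e^{c(\beta_r)}p_r^{\beta_r}g^{1-\beta_r}\nu,\qquad L_r=\log(p_r/g).$$
Since $c'(\beta_r)=0$, the function $L_r$ has mean zero under the probability measure $\sigma_r$.

Uniformly in $r$, we have $\sigma_r\le e^E(p_r+g)\nu$ and $|\log p_r(x)|=O(1+\|x\|)$. Together with (8), this gives $\mathbb E_{\sigma_r}L_r^2\le C_0$ for a constant $C_0$ independent of $r$.

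*Many blocks.* Let $r\in\mathcal C(K^m)$. Under $\pi_r$, the conditional density of the $j$-th block given the earlier blocks is $p_{r^{(j)}}$, where
$$r^{(j)}(x_j)=\log\int e^{r(x_1,\dots,x_j,y)}\,\nu(dy).$$
This function is convex by Hölder's inequality, and it inherits (3). Thus $r^{(j)}\in\mathcal C(K)$.

Draw the blocks successively, the $j$-th from $\sigma_{r^{(j)}}$, and call the joint law $\sigma$. Let $\beta_j$, $c_j\le E$ and $L_j$ be the corresponding one-block quantities. Then
$$\frac{g^{\otimes m}}{d\sigma/d\nu}=e^{-\sum_jc_j-\sum_j\beta_jL_j},\qquad\frac{p_r}{d\sigma/d\nu}=e^{-\sum_jc_j+\sum_j(1-\beta_j)L_j}.$$

Each $\beta_j$ depends only on the earlier blocks. So, under $\sigma$, the sums $\sum_j\beta_jL_j$ and $\sum_j(1-\beta_j)L_j$ are martingales with $L^2$ norm at most $\sqrt{C_0m}$. The overlap is the $\sigma$-expectation of the smaller of the two ratios above. Jensen's inequality therefore gives
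$$\int\min\{g^{\otimes m},p_r\}\,d\nu\ge e^{-mE-2\sqrt{C_0m}}.\qquad∎$$

### B.7 Proof of Lemma 4.4

**Step 1: products of balls.** Let $K=B_n(\sqrt{sn})$, and let $g\nu=N(0,vI_n)$ with $v$ as in (2). Since $v>1$, condition (8) holds. For $\theta\in K$, consider
$$\sigma_\theta=N\Big(\frac{v-1}s\,\theta,\ v\sin^2\vartheta_s\,I_n\Big).$$
Its relative entropies with respect to $g\nu$ and $p_\theta\nu$ are nondecreasing in $\|\theta\|$. When $\|\theta\|^2=sn$, its second moment is $nv$, and
$$\begin{aligned}\mathrm{KL}(\sigma_\theta\,\|\,g\nu)&=-n\log\sin\vartheta_s=n\mathsf E(s),\\\mathrm{KL}(\sigma_\theta\,\|\,p_\theta\nu)&=\tfrac n2\big(v-2(v-1)+s-1-\log v\big)-n\log\sin\vartheta_s=n\mathsf E(s).\end{aligned}$$
By Jensen's inequality, for all $\theta\in K$ and $\beta\in(0,1)$,
$$-\log\int p_\theta^\beta g^{1-\beta}d\nu\le\beta\,\mathrm{KL}(\sigma_\theta\|p_\theta\nu)+(1-\beta)\,\mathrm{KL}(\sigma_\theta\|g\nu)\le n\mathsf E(s).$$
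Lemma 4.3 now gives, for every fixed $n$ and $s$,
$$\omega\big(B_n(\sqrt{sn})^m\big)\ge e^{-nm\mathsf E(s)-O(\sqrt m)}.\tag{17}$$

**Step 2: covering the ball.** Fix $s'>s$, and choose $\eta\in(0,1)$ with $s''=s\frac{1+\eta}{1-\eta}<s'$. Take $n$ large enough that
$$\mathbb P\big(|\chi_n^2/n-1|\le\eta\big)\ge\tfrac12,\qquad\sqrt{s''n}+1\le\sqrt{s'n}.$$

Let $d=nm$, let $\theta\in B_d(\sqrt{sd})$, and let $O$ be a uniformly random orthogonal matrix. Then $O\theta$ has the law of $\|\theta\|\xi/\|\xi\|$, with $\xi$ standard Gaussian. With probability at least $2^{-m}$, all $m$ blocks of $\xi$ have squared norm in $[(1-\eta)n,(1+\eta)n]$. On that event, $O\theta\in B_n(\sqrt{s''n})^m$.

Take a 1-net $\mathcal N$ of $B_d(\sqrt{sd})$ with $|\mathcal N|\le(1+2\sqrt{sd})^d$, and take $N=\lceil2^m(1+\log|\mathcal N|)\rceil$ independent matrices. By a union bound, with positive probability every net point is sent into $B_n(\sqrt{s''n})^m$ by at least one of them. Hence $N$ orthogonal images of $B_n(\sqrt{s'n})^m$ cover $B_d(\sqrt{sd})$.

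The quantity $\omega$ is invariant under orthogonal maps. So Lemma A.1(ii) and (17), applied with $s'$, give
$$\limsup_{d\to\infty}\ \frac1d\log\frac1{\omega(B_d(\sqrt{sd}))}\le\mathsf E(s')+\frac{\log2}n.$$
Dimensions not divisible by $n$ are handled by passing to the next multiple with Lemma A.1(i). Let $n\to\infty$ and then $s'\downarrow s$. ∎

### B.8 Proof of Theorem 4.5

Apply Lemma 4.1 with $\varepsilon=e^{-2d}$, and project the output onto $B_d(d)$. By Lemma 4.4, the number of evaluations is at most $e^{\mathsf E(s)d+o(d)}$.

Jensen's inequality gives $p_r(x)\le e^{G(\|x\|+\sqrt d)}$. Consequently, for large $d$ and uniformly in $r$,
$$\int_{\|x\|>d}\|x\|^q\,d\pi_r\le e^{-d^2/4}.$$
The TV error is thus at most $e^{-2d}+e^{-d^2/4}$. A maximal coupling bounds the $W_q$ error by $2d\,e^{-2d/q}+e^{-d^2/(4q)}$. Both satisfy the stated bounds for large $d$. ∎

### B.9 Proof of Theorem 4.8

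*Lower bound.* Choose $\beta$ and $P$ with $R<-\beta\log\mathcal G$, where $\mathcal G=\mathcal G_\beta(P)$. Let $\theta\sim P^{\otimes m}$, let $\ell_\theta=\log p_\theta$, and let
$$H(x)=\frac1\beta\log\mathbb E_\theta\,p_\theta(x)^\beta-\log(m\,\mathcal G^m).$$
The function $H$ is convex, and its gradient is an average of points of $K^m$. Hence $\max\{H,\ell_\theta\}\in\mathcal C(K^m)$.

We have $Z_H=1/m$ and $Z_{\ell_\theta}=1$. By Markov's inequality, $\mathbb P(\ell_\theta(x)\ge H(x))\le(m\,\mathcal G^m)^\beta$ for every $x$. Lemma 3.1 gives the claim.

*Upper bound.* For $\beta\in(0,1)$, weak compactness gives a minimizer $P_\beta$ of $\mathcal G_\beta$. Define the probability density
$$g_\beta=\frac1{\mathcal G_\beta(P_\beta)}\Big(\int p_\theta^\beta\,P_\beta(d\theta)\Big)^{1/\beta}.$$
Its logarithm is convex and Lipschitz. The derivative of $\mathcal G_\beta((1-t)P_\beta+t\delta_\theta)$ at $t=0$ is nonnegative, which gives
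$$\int p_\theta^\beta g_\beta^{1-\beta}d\nu\ge\mathcal G_\beta(P_\beta)^\beta\ge e^{-\mathsf F(K)}\qquad(\theta\in K).\tag{18}$$

For $n\ge3$, let $g=\frac1{n-1}\sum_{j=1}^{n-1}g_{j/n}^{\otimes n}$. This density satisfies (8) with $a=0$. Fix $\theta\in K^n$, and put $c(\beta)=-\log\int p_\theta^\beta g^{1-\beta}d\nu$. By (18),
$$c(j/n)\le n\mathsf F(K)+\log n\qquad(1\le j\le n-1).$$

The function $c$ is concave and vanishes at $0$ and $1$. For $1/2\le\beta<1$ and $j=\lfloor n\beta\rfloor$, it follows that $c(j/n)\ge(1-2/n)c(\beta)$. The case $\beta\le1/2$ is symmetric. So Lemma 4.3 applies to $K^n$ with
$$E=\frac{n\mathsf F(K)+\log n}{1-2/n}.$$
Using Lemma A.1(i) when $n$ does not divide $m$, and then letting $n\to\infty$, we obtain $\omega(K^m)\ge e^{-\mathsf F(K)m-o(m)}$. Lemma 4.1 with $\varepsilon=e^{-m}$ completes the proof. ∎
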